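\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf On the largest deterministic interior body of random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K_N$ be the convex hull of $N\gr2$ independent random vectors with distribution $\mu$ on $\R^n$. Every deterministic set contained in $K_N$ with probability at least $1/2$ is a subset of $D_N(\mu)=\{x:\PP(x\in K_N)\gr1/2\}$. We ask how many random points are needed to capture all of $D_N(\mu)$ at once, up to a dilation. For every symmetric $\mu$, every integer $k\gr1$ and every $\eps\in(0,1)$, we show that $D_N(\mu)\subseteq(1+\eps)(2k-1)K_M$ with probability at least $1-e^{-c\eps M/N}$, provided that $M\gr C(\eps)(1+n/\ln N)^{1/k}N\ln N$. In particular, $CN\ln N$ points suffice for a dilation of order $\ln(2n)$. Examples with $N$ quasi-polynomial in $n$ show that the exponent $1/k$ is optimal for every dilation factor in $(2k-1,2k+1)$. For an arbitrary measure the inclusion holds with $K_M+(k-1+\eps k)(K_M-K_M)$ on the right-hand side, whereas no fixed dilation of $K_M$, even with a translation, brings the exponent below $1$ in general.
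\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent random vectors in $\R^n$ with common distribution $\mu$, and set
$$K_N=\conv\{X_1,\ldots,X_N\},\qquad S_N=\conv\{\pm X_1,\ldots,\pm X_N\}.$$
A basic way to describe these polytopes is to find a large deterministic body that they contain with high probability. For the Gaussian measure, Gluskin \cite{Gluskin} showed that one can take a Euclidean ball of radius $c\sqrt{\ln(eN/n)}$. Litvak, Pajor, Rudelson and Tomczak-Jaegermann \cite{LPRT} treated independent subgaussian coordinates, and Dafnis, Giannopoulos and Tsolomitis \cite{DGT} treated log-concave measures. Gu\'edon, Krahmer, K\"ummerle, Mendelson and Rauhut \cite{GKKMR} unified these results for symmetric measures under a small ball condition and a moment condition.

The most general results are stated in terms of the half-space depth $\varphi_\mu(x)$, the infimum of the measures of the closed half-spaces containing $x$, and its level sets $T_p(\mu)=\{\varphi_\mu\gr e^{-p}\}$. Hayakawa, Lyons and Oberhauser \cite{HLO} proved that for every symmetric $\mu$, with high probability,
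\begin{equation}\label{eq:HLO}
K_M\supseteq(1-\eps)T_p(\mu)\qquad\text{if } M\gr C(\eps)ne^p.
\end{equation}
Pafis and Tziotziou \cite{PT} removed the symmetry assumption. They showed that for any $\mu$, any $\beta\in(0,1)$ and $N\gr c(\beta)n$, one has $K_N\supseteq T_{\beta\ln(N/n)}(\mu)$ with probability at least $1-\exp(-\frac12N^{1-\beta}n^\beta)$.

For a given measure these bodies may be far from the best possible. If $\mu$ is uniform on $\{\pm e_1,\ldots,\pm e_n\}$, then $T_{\ln(N/n)}(\mu)\subseteq\{0\}$ for all $N<2n^2$, although $K_N$ is typically the whole cross-polytope once $N\gr Cn\ln n$. There is a natural limit to what one can hope for. Following \cite{HLO,PT}, let $N_\mu(x)$ be the least $N$ with $\PP(x\in K_N)\gr\frac12$, and define
$$D_N(\mu)=\{x\in\R^n:N_\mu(x)\ls N\}=\{x\in\R^n:\PP(x\in K_N)\gr\tfrac12\}.$$
Any deterministic set that $K_N$ contains with probability at least $\frac12$ lies in $D_N(\mu)$. This leads to our question.

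\begin{quote}
\emph{Is $D_N(\mu)$ itself a deterministic interior set? More precisely, for which $\lambda$ and $M$ does $D_N(\mu)\subseteq\lambda K_M$ hold with high probability, whatever the measure?}
\end{quote}

The inequality $\frac12\ls N_\mu(x)\varphi_\mu(x)\ls3n+1$ of \cite{HLO} gives
$$T_{\ln(N/(3n+1))}(\mu)\subseteq D_N(\mu)\subseteq T_{\ln(2N)}(\mu).$$
(For uniform measures on convex bodies, Pafis \cite{Pafis} has also compared $N_\mu$ with the Cram\'er transform, up to factors polynomial in $n$.) By \eqref{eq:HLO}, an oversampling ratio $M/N$ of order $n$ is therefore enough for symmetric $\mu$. We are not aware of earlier work on how far this ratio can be reduced.

\smallskip
\textbf{Our contribution.} Our first result shows that a constant dilation replaces $n$ by an arbitrarily small power of $n$, and that a logarithmic dilation removes it altogether.

\begin{theorem}\label{th:sym}
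For every $\eps\in(0,1)$ there is $C(\eps)>0$ with the following property. Let $\mu$ be a symmetric Borel probability measure on $\R^n$, let $k\gr1$ and $N\gr2$ be integers, and assume that
\begin{equation}\label{eq:M}
M\gr C(\eps)\Big(1+\frac{n}{\ln N}\Big)^{1/k}N\ln N.
\end{equation}
Then, with probability at least $1-\exp(-c\eps M/N)$,
$$D_N(\mu)\subseteq(1+\eps)(2k-1)K_M.$$
In particular, if $M\gr CN\ln N$ then $K_M\supseteq\frac{c}{\ln(2n)}\conv D_N(\mu)$ with probability at least $1-\exp(-cM/N)$. Here $c,C>0$ are absolute constants.
\end{theorem}

Thus, up to a logarithm in the number of points and a logarithm in the scale, every symmetric measure has a largest deterministic interior body, namely $\conv D_N(\mu)$. The order $N\ln N$ cannot be lowered for any dilation. Indeed, in the example above $\pm e_i\in D_{2n}(\mu)$, while $K_M$ is typically not full-dimensional for $M\ls cn\ln n$.

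There is also an affinely invariant version that requires no assumption on the measure.

\begin{theorem}\label{th:general}
Let $\mu$ be any Borel probability measure on $\R^n$, and let $\eps,k,N,M$ be as in Theorem~\ref{th:sym}. Then, with probability at least $1-\exp(-c\eps M/N)$,
$$D_N(\mu)\subseteq K_M+(k-1+\eps k)(K_M-K_M).$$
\end{theorem}

Our second main result shows that both the odd integers and the exponents in Theorem~\ref{th:sym} are the correct ones.

\begin{theorem}\label{th:sharp}
For every $\eta\in(0,1)$ there is $C(\eta)>0$ with the following property. For all integers $n\gr C(\eta)$ and $1\ls k\ls\frac{\ln n}{C(\eta)\ln\ln n}$, there exist a finitely supported symmetric probability measure $\mu$ on $\R^n$ and an integer $n\ls N\ls\exp((\ln n)^{C(\eta)})$ such that
$$\PP\big(D_N(\mu)\subseteq(2k+1-\eta)S_M\big)\ls\frac1n\qquad\text{for all }M\ls n^{(1-\eta)/k}N.$$
\end{theorem}

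To compare the two bounds, fix $\lambda\in(2k-1,2k+1)$ and consider symmetric measures in the range $\ln N=n^{o(1)}$. Then $M/N=n^{1/k+o(1)}$ suffices for $D_N(\mu)\subseteq\lambda K_M$, and no smaller power of $n$ does. So the optimal exponent is $1$ for $1<\lambda<3$, it is $\frac12$ for $3<\lambda<5$, it is $\frac13$ for $5<\lambda<7$, and so on. Taking $k$ of order $\ln n/\ln\ln n$ in both theorems, we also see that for $M=\lceil CN(\ln N)^2\rceil$ the best dilation valid for all symmetric $\mu$ and all $N\gr n$ is of order $\ln n/\ln\ln n$.

In contrast with the theorem of \cite{PT}, symmetry cannot be dropped from Theorem~\ref{th:sym}. This explains the difference body in Theorem~\ref{th:general}.

\begin{theorem}\label{th:nonsym}
Let $\lambda\gr1$ and $\eta\in(0,1)$. For every $n\gr n_0(\lambda,\eta)$ there exist a finitely supported probability measure $\mu$ on $\R^n$ and $N\ls\exp((\ln n)^{C(\eta)})$ such that, for all $M\ls n^{1-\eta}N$, the probability that some translate of $\lambda K_M$ contains $D_N(\mu)$ is at most $n^{-1/2}$.
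\end{theorem}

The same method applies to random sections. Let $E_N=\{X_1,\ldots,X_N\}^\perp$. The size of $F\cap E_N$ governs the recovery of the elements of a symmetric convex body $F$ from independent measurements; see the survey \cite{SU}. We show that, for an arbitrary distribution, it can be estimated one direction at a time.

\begin{theorem}\label{th:sections}
Let $\mu$ be any Borel probability measure on $\R^n$, let $N\gr2$, and let $F,Q$ be symmetric convex bodies whose support functions satisfy
$$\PP\big(h_{F\cap E_N}(x)\ls h_Q(x)\big)\gr\tfrac12\qquad\text{for every }x\in\R^n.$$
If $\eps\in(0,1)$, $1\ls k\ls N$ and \eqref{eq:M} holds, then $F\cap E_M\subseteq(1+\eps)(2k-1)Q$ with probability at least $1-\exp(-c\eps M/N)$.
\end{theorem}

The upper bounds come from a dimension-free statement, Theorem~\ref{th:finite}. If the inclusion fails, there are a point and a functional witnessing the failure, both depending on the sample. We replace the point by another one that carries much less information about the sample, at a cost of about $2$ in the value of the functional. After $k-1$ replacements the point depends so little on the sample that the pointwise hypothesis applies.

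This scheme is inspired by the iterated encoding in Park and Pham's proof of the Kahn--Kalai conjecture \cite{PP} and by the resampling argument of Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ}. The resulting trade-off has the same form as the one for the distance oracles of Thorup and Zwick \cite{TZ}. The examples in Section~\ref{sec:5} use the classical local decoding of Reed--Muller codes (see \cite{Yekhanin}). Locally decodable codes were used earlier to produce examples in Banach space theory by Bri\"et, Naor and Regev \cite{BNR}.

Background on asymptotic convex geometry can be found in \cite{AGM}, and on entropy in \cite{CT}.

\section{Notation and background information}

We write $c,C,C_1,\ldots$ for positive constants, which are absolute unless a dependence is indicated, and $|A|$ for the cardinality of a finite set. A set or a measure is symmetric if it is invariant under $x\mapsto-x$. The support function of a bounded set $A$ is $h_A(y)=\sup_{x\in A}\langle x,y\rangle$, and its polar is $A^\circ=\{h_A\ls1\}$.

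In a $d$-dimensional normed space, a $\delta$-separated subset of a ball of radius $R$ has at most $(1+2R/\delta)^d$ points. We use the following consequence. Let $D$ be a bounded symmetric set spanning a subspace of dimension $d\gr1$, and let $\delta\in(0,1)$. Then there is a symmetric set $A\subseteq D$ with
\begin{equation}\label{eq:net}
|A|\ls2(3/\delta)^d\qquad\text{and}\qquad(1-\delta)\conv D\subseteq\conv A.
\end{equation}
Indeed, symmetrize a maximal $\delta$-separated subset of $D$, for the norm whose unit ball is the closure of $\conv D$. Then $h_D\ls h_A+\delta h_D$.

Entropy $H$, mutual information $I$ and relative entropy $\KL$ are taken with natural logarithms, and only for random variables with finitely many values. Besides the chain rule and the data processing inequality, we use Gibbs' inequality: for any real function $\psi$ on the range of $Z$,
\begin{equation}\label{eq:gibbs}
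H(Z)\ls\E\,\psi(Z)+\ln\sum_ze^{-\psi(z)}.
\end{equation}

The next lemma allows us to work with finitely supported measures.

\begin{lemma}\label{lem:approx}
Let $\mu$ be a symmetric Borel probability measure on $\R^n$, let $\mathcal E_i\subseteq(\R^n)^{m_i}$ be finitely many Borel sets, and let $\delta>0$. There is a finitely supported symmetric probability measure $\mu'$ such that $|(\mu')^{\otimes m_i}(\mathcal E_i)-\mu^{\otimes m_i}(\mathcal E_i)|<\delta$ for all $i$.
\end{lemma}

\begin{proof}
Let $\mu_j=\frac1{2j}\sum_{i\ls j}(\delta_{X_i}+\delta_{-X_i})$, and let $\mathcal E\subseteq(\R^n)^m$ be Borel. Since $m$ independent uniform indices in $\{1,\ldots,j\}$ are distinct with probability at least $1-m^2/j$, the mean of $\mu_j^{\otimes m}(\mathcal E)$ is within $m^2/j$ of $\mu^{\otimes m}(\mathcal E)$. Changing one $X_i$ changes $\mu_j^{\otimes m}(\mathcal E)$ by at most $m/j$, so its variance is at most $m^2/j$. Hence, for large $j$, some realization of $\mu_j$ works.
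\end{proof}

\section{Simultaneous inclusion of a finite set}

This section is devoted to the following theorem. The auxiliary set $B$ is needed only for Theorem~\ref{th:sections}.

\begin{theorem}\label{th:finite}
Let $\mu$ be a symmetric Borel probability measure on $\R^n$. Let $B\subset\R^n$ be compact and symmetric, possibly empty, and let $A$ be a finite symmetric set containing a non-zero vector. Assume that
$$\PP\big(x\in\conv(S_N\cup B)\big)>\tfrac25\qquad\text{for every }x\in A.$$
Given an integer $k\gr1$ and $\eps\in(0,1)$, set $\lambda=(1+\eps)(2k-1)$ and $\ell=\ln(272kN/\eps)$. If
\begin{equation}\label{eq:M2}
M\gr\frac{C}{\eps}\,N\ell\,\Big(1+\frac{\ln|A|}{\ell}\Big)^{1/k},
\end{equation}
then $A\subseteq\lambda\conv(K_M\cup B)$ with probability at least $1-\exp(-c\eps M/N)$.
\end{theorem}

We need three lemmas. The first turns one-sided bounds into two-sided bounds without changing the entropy. It is a weighted form of the shifting argument of Alon \cite{Alon} and Frankl \cite{Frankl}.

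\begin{lemma}\label{lem:shift}
Let $\omega_1,\ldots,\omega_M\in\R^n$ and let $\sigma$ be a random element of $\{-1,1\}^M$ with an arbitrary distribution. Suppose that $y=y(\sigma)\in\R^n$ satisfies $\sigma_i\langle\omega_i,y\rangle\ls1$ for all $i$. Then $\sigma$ can be coupled with a random $\tau\in\{-1,1\}^M$ so that $H(\tau)=H(\sigma)$ and
$$|\langle\omega_i,\E(y\mid\tau)\rangle|\ls1\qquad\text{whenever }\tau_i=1.$$
\end{lemma}

\begin{proof}
We construct $\tau^0=\sigma,\tau^1,\ldots,\tau^M$, all with the same entropy, so that $y^j=\E(y\mid\tau^j)$ satisfies
$$|\langle\omega_i,y^j\rangle|\ls1\quad\text{if }i\ls j\text{ and }\tau^j_i=1,\qquad\quad\tau^j_i\langle\omega_i,y^j\rangle\ls1\quad\text{if }i>j.$$
Suppose that $\tau^{j-1}$ has been constructed. Split the cube into pairs $\{z^+,z^-\}$ that differ only in coordinate $j$, with $z^\pm_j=\pm1$. For such a pair let $p^\pm=\PP(\tau^{j-1}=z^\pm)$ and $p=\min\{p^+,p^-\}$, and let $y^\pm$ be the corresponding values of $y^{j-1}$. If $p>0$, then $\langle\omega_j,y^+\rangle\ls1$ and $\langle\omega_j,y^-\rangle\gr-1$. Hence there is $t\in[0,1]$ with
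$$|\langle\omega_j,ty^++(1-t)y^-\rangle|\ls1.$$
Using fresh randomness, define $\tau^j$ by sending mass $tp$ from $z^+$ and mass $(1-t)p$ from $z^-$ to $z^+$, and all the remaining mass of the pair to $z^-$. If $p=0$, all the mass goes to $z^-$.

The new masses are $\min\{p^+,p^-\}$ and $\max\{p^+,p^-\}$, so the entropy is unchanged. The condition for $i=j$ holds by the choice of $t$. For $i\ne j$, the points $z^+$ and $z^-$ impose the same convex condition, which is preserved by averaging. Finally, take $\tau=\tau^M$.
\end{proof}

The second lemma extracts an independent sample from a biased one, with a number of exceptions bounded by the relative entropy. The proof is a sequential coupling in the manner of Marton \cite{Marton}.

\begin{lemma}\label{lem:thin}
Let $\nu$ be a finitely supported probability measure on $\R^n$ and let $U=(U_1,\ldots,U_M)$ have distribution $\pi\ll\nu^{\otimes M}$. Then $U$ can be coupled with a sequence $W$ of distribution $(\frac12\nu+\frac12\delta_0)^{\otimes M}$ so that
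$$\E\,|\{i:W_i\notin\{U_i,0\}\}|\ls\KL(\pi\,\|\,\nu^{\otimes M}).$$
\end{lemma}

\begin{proof}
Let $f_i$ be the density, with respect to $\nu$, of the distribution of $U_i$ given $U_1,\ldots,U_{i-1}$. Using fresh randomness for each $i$, set $W_i=U_i$ with probability $\min\{1,1/(2f_i(U_i))\}$. Otherwise draw $W_i$ from the normalization of the measure $(\frac12-f_i)_+\,\nu+\frac12\delta_0$.

The total mass of this measure is $1-\int\min\{f_i,\frac12\}\,d\nu$, which is the conditional probability of the second alternative. Therefore, given $(U_j,W_j)_{j<i}$, the distribution of $W_i$ is
$$\min\{f_i,\tfrac12\}\,\nu+(\tfrac12-f_i)_+\,\nu+\tfrac12\delta_0=\tfrac12\nu+\tfrac12\delta_0.$$
Since $u\ln u\gr-\frac12$ and $u\ln u-u+1\gr0$, we have $(\frac12-u)_+\ls u\ln u-u+1$ for all $u\gr0$. Hence
$$\PP(W_i\notin\{U_i,0\})\ls\E\int(\tfrac12-f_i)_+\,d\nu\ls\E\int f_i\ln f_i\,d\nu.$$
Summing over $i$ and using the chain rule completes the proof.
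\end{proof}

The third lemma is the source of the loss of $2$ in each step.

\begin{lemma}\label{lem:classes}
Let $A,B,k,\eps,\lambda$ be as in Theorem~\ref{th:finite}, let $(w_i)_{i\in\Delta}$ be finitely many vectors, and let $\Theta\subseteq\Delta$. Set
$$Y=\big\{y:h_A(y)\ls\lambda\ \text{ and }\ |\langle z,y\rangle|\ls1\text{ for all }z\in B\cup\{w_i:i\in\Delta\setminus\Theta\}\big\}.$$
Then $A\cap\conv(\{\pm w_i:i\in\Delta\}\cup B)$ can be partitioned into at most $(17k/\eps)^{|\Theta|}$ classes so that $|\langle x-x',y\rangle|\ls2+\eps$ for all $y\in Y$ and all $x,x'$ in the same class.
\end{lemma}

\begin{proof}
Let $\|z\|=\sup_{y\in Y}|\langle z,y\rangle|$. This is a seminorm on the subspace where it is finite. Write each point $x$ of our set as a convex combination of the $\pm w_i$ and points of $B$, and let $u(x)$ be the sum of the terms with $i\in\Theta$. Then $\|x-u(x)\|\ls1$, so $\|u(x)\|\ls\lambda+1\ls4k$.

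The points $u(x)$ span a space of dimension at most $|\Theta|$. Hence they can be covered by at most $(1+16k/\eps)^{|\Theta|}$ balls of radius $\eps/2$. If $u(x)$ and $u(x')$ lie in the same ball, then $\|x-x'\|\ls2+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
By Lemma~\ref{lem:approx} we may assume that $\mu$ has finite support $\Omega$. Realize the sample as $X_i=\sigma_i\omega_i$, where $s=(\omega,\sigma)\in\Omega^M\times\{-1,1\}^M$ has distribution $P$, the product of $\mu^{\otimes M}$ and the uniform measure. Let $L=\conv(K_M\cup B)$ and let $\mathcal B$ be the event $A\not\subseteq\lambda L$. We may assume that $P(\mathcal B)=e^{-a}>0$. With $J=\lfloor M/(8N)\rfloor$, it suffices to prove that $a\gr\eps J/256$.

For $s\in\mathcal B$, the open set $\{y:h_A(y)>\lambda h_L(y)\}$ is non-empty. Since $h_A$ vanishes only on a proper subspace, this set contains a point with $h_A(y)>0$. After scaling, we obtain $y=y(s)$ such that
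\begin{equation}\label{eq:y}
h_A(y)=\lambda,\qquad\sigma_i\langle\omega_i,y\rangle\ls1\quad(i\ls M),\qquad|\langle z,y\rangle|\ls1\quad(z\in B).
\end{equation}
From now on $s$ has distribution $P(\cdot\mid\mathcal B)$. For any random element $\xi$ of $A$ coupled with $s$, define
$$v(\xi)=\E\langle\xi,y\rangle,\qquad\kappa(\xi)=I(\xi;s)+a.$$
If $P_x$ is the distribution of $s$ given $\xi=x$, then
\begin{equation}\label{eq:kappa}
\kappa(\xi)=\sum_x\PP(\xi=x)\KL(P_x\,\|\,P).
\end{equation}

\begin{claim}\label{claim}
Every such $\xi$ satisfies
\begin{equation}\label{eq:stop}
v(\xi)\ls1+\lambda\big(e^{-J/32}+8\kappa(\xi)/J\big).
\end{equation}
Moreover, there is a random element $\xi'$ of $A$, coupled with $s$, such that
\begin{equation}\label{eq:step}
v(\xi')\gr v(\xi)-2-\eps-2\lambda e^{-J/32},\qquad\kappa(\xi')\ls a+\ln(2J+1)+\frac{8\ell}{J}\,\kappa(\xi).
\end{equation}
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim}]
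We first construct a sample that is independent of $\xi$. Conditionally on $(\xi,\omega)$, apply Lemma~\ref{lem:shift} to $\sigma$ and obtain $\tau$. Set $U_i=\omega_i$ if $\tau_i=1$, and $U_i=0$ otherwise. Let $\bar y=\E(y\mid\xi,U)$. Since $\bar y$ is an average of values of $\E(y\mid\xi,\omega,\tau)$ with the same $U$, the lemma and \eqref{eq:y} give
\begin{equation}\label{eq:ybar}
h_A(\bar y)\ls\lambda,\qquad|\langle U_i,\bar y\rangle|\ls1\quad(i\ls M),\qquad|\langle z,\bar y\rangle|\ls1\quad(z\in B).
\end{equation}

Lemma~\ref{lem:shift} preserves the entropy of the signs. So, given $\xi=x$, the distribution of $(\omega,\tau)$ has relative entropy $\KL(P_x\|P)$ with respect to $P$. By data processing, the distribution of $U$ given $\xi=x$ has relative entropy at most $\KL(P_x\|P)$ with respect to $\nu^{\otimes M}$, where $\nu=\frac12(\mu+\delta_0)$.

Conditionally on $\xi$, apply Lemma~\ref{lem:thin}, generating $W$ from $(\xi,U)$ and fresh randomness. Then $W$ is independent of $\xi$ and has distribution $(\frac14\mu+\frac34\delta_0)^{\otimes M}$. We still have $\bar y=\E(y\mid\xi,U,W)$. By \eqref{eq:kappa}, the set $\Theta=\{i:W_i\notin\{U_i,0\}\}$ satisfies
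\begin{equation}\label{eq:theta}
\E|\Theta|\ls\kappa(\xi),\qquad\text{and}\qquad|\langle W_i,\bar y\rangle|\ls1\quad\text{for }i\notin\Theta.
\end{equation}

Fix disjoint sets $\Delta_1,\ldots,\Delta_J\subseteq\{1,\ldots,M\}$ of size $8N$, and let
$$L_j=\conv(\{\pm W_i:i\in\Delta_j\}\cup B).$$
By Chebyshev's inequality, a binomial variable with parameters $8N$ and $\frac14$ is less than $N$ with probability at most $\frac{3N}{2(N+1)^2}\ls\frac38$. Hence $\PP(x\in L_j)\gr\frac58\cdot\frac25=\frac14$ for every $x\in A$. Let $\mathcal G$ be the event that $\xi\in L_j$ for at least $J/8$ indices $j$. Since $\xi,L_1,\ldots,L_J$ are independent, Hoeffding's inequality gives $\PP(\mathcal G^c)\ls e^{-J/32}$. On $\mathcal G$, let $j$ be the least index such that
\begin{equation}\label{eq:j}
\xi\in L_j\qquad\text{and}\qquad|\Theta\cap\Delta_j|\ls8|\Theta|/J.
\end{equation}
Such an index exists because the sets $\Delta_j$ are disjoint.

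If $\mathcal G$ holds and $|\Theta|<J/8$, then $\Theta\cap\Delta_j$ is empty, so $\langle\xi,\bar y\rangle\ls1$ by \eqref{eq:ybar} and \eqref{eq:theta}. In all cases $\langle\xi,\bar y\rangle\ls\lambda$. Since $v(\xi)=\E\langle\xi,\bar y\rangle$, Markov's inequality yields \eqref{eq:stop}.

We now construct $\xi'$. For every value of $W$, every block $\Delta_j$ and every subset of that block, fix in advance a partition as in Lemma~\ref{lem:classes}, and number its classes. Define a function $Z$ of $(\xi,U,W)$ by $Z=*$ outside $\mathcal G$, and
$$Z=(j,\ \Theta\cap\Delta_j,\ \text{the number of the class of }\xi)\qquad\text{on }\mathcal G.$$
Let $t(Z)=|\Theta\cap\Delta_j|$ on $\mathcal G$, and $t(*)=0$. By the definition of $\ell$,
$$\sum_ze^{-\ell t(z)}\ls1+J\sum_{t\gr0}(8N)^t(17k/\eps)^te^{-\ell t}=1+2J.$$
Therefore \eqref{eq:gibbs}, \eqref{eq:theta} and \eqref{eq:j} give
$$H(Z)\ls\ln(2J+1)+\frac{8\ell}{J}\,\kappa(\xi).$$

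Using fresh randomness, draw $\xi'$ from the conditional distribution of $\xi$ given $(W,Z)$. Then $(\xi',W,Z)$ has the same distribution as $(\xi,W,Z)$, and $\xi'$ is conditionally independent of $s$ given $(W,Z)$. Since $\xi$ and $W$ are independent,
$$I(\xi';s)\ls I(\xi';W,Z)=I(\xi;W,Z)=I(\xi;Z\mid W)\ls H(Z).$$
This proves the second inequality in \eqref{eq:step}.

Finally, $\xi'$ is also conditionally independent of $s$ given $(\xi,U,W)$, so $v(\xi')=\E\langle\xi',\bar y\rangle$. On $\mathcal G$, the points $\xi$ and $\xi'$ lie in the same class, and $\bar y$ belongs to the corresponding set $Y$ by \eqref{eq:ybar} and \eqref{eq:theta}. Thus $\langle\xi-\xi',\bar y\rangle\ls2+\eps$ on $\mathcal G$. Outside $\mathcal G$ this quantity is at most $2\lambda$. The first inequality in \eqref{eq:step} follows.
\end{proof}

We return to the theorem. Put $\theta=8\ell/J$. If the constant in \eqref{eq:M2} is large enough, then
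\begin{equation}\label{eq:numbers}
\theta\ls\frac12,\qquad2ke^{-J/32}\ls\frac\eps8,\qquad2\ln(2J+1)\ls\frac{\eps J}{256},\qquad\theta^{k-1}\ln|A|\ls\frac{\eps J}{256}.
\end{equation}
The first three inequalities follow from $J\gr C\ell/(16\eps)$ and $\ell\gr\ln(272k/\eps)$. For the last one, note that $\theta^k\ln|A|/\ell\ls(128\eps/C)^k\ls\eps/32$, and multiply by $J/8$.

Choose $\xi_0=\xi_0(s)\in A$ with $\langle\xi_0,y\rangle=\lambda$. Then $v(\xi_0)=\lambda$ and $\kappa(\xi_0)\ls a+\ln|A|$. Apply \eqref{eq:step} $k-1$ times. Since $\theta\ls\frac12$ and $\lambda-(k-1)(2+\eps)=1+\eps k$, we obtain $\xi_{k-1}$ with
$$v(\xi_{k-1})\gr1+\eps k-2(k-1)\lambda e^{-J/32}$$
and
$$\kappa(\xi_{k-1})\ls2a+2\ln(2J+1)+\theta^{k-1}\ln|A|\ls2a+\frac{\eps J}{128}.$$
Insert these bounds in \eqref{eq:stop} and divide by $\lambda\ls4k$. By \eqref{eq:numbers},
$$\frac\eps4\ls2ke^{-J/32}+\frac{16a}{J}+\frac\eps{16}\ls\frac{3\eps}{16}+\frac{16a}{J}.$$
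Hence $a\gr\eps J/256$, as required.
\end{proof}

\section{The largest deterministic interior body}

We now deduce the three upper bounds stated in the introduction. The constants $C(\eps)$ and $c$ are chosen so that all three proofs apply.

\begin{proof}[Proof of Theorem~\ref{th:sym}]
The set $D=D_N(\mu)$ is symmetric. It is also bounded, because $K_N$ lies in a sufficiently large ball with probability greater than $\frac12$. There is nothing to prove if $D$ is empty. If $D=\{0\}$, independence gives $\PP(0\notin K_M)\ls2^{-\lfloor M/N\rfloor}$. So assume that $d=\dim\spn D\gr1$.

We have $d\ls\min\{n,2N\}$. Indeed, if $x_1,\ldots,x_d\in D$ are linearly independent, then at most $N$ of them lie in $K_N$, while the expected number that do is at least $d/2$.

Let $\delta=\eps/3$, choose $A\subseteq D$ as in \eqref{eq:net}, and set $k'=\min\{k,N\}$. We apply Theorem~\ref{th:finite} with $B=\varnothing$ and with $k',\delta$ in place of $k,\eps$. Here $\ln N\ls\ell\ls C_1(\eps)\ln N$ and $\ln|A|\ls C_1(\eps)d$. If $k'=k$, it follows that \eqref{eq:M} implies \eqref{eq:M2}. The same holds if $k'=N$, because
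$$(1+d/\ln N)^{1/N}\ls(1+3N)^{1/N}\ls4.$$
Thus, with the required probability,
$$\conv D\subseteq\frac{1+\delta}{1-\delta}\,(2k'-1)K_M.$$
On this event $0\in K_M$, so the factor may be increased to $(1+\eps)(2k-1)$. The last assertion follows by taking $\eps=\frac12$ and $k=\lceil\ln(2n)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Let $\sigma_i$ be independent uniform signs, independent of the $X_i$, and let $\tilde\mu$ be the distribution of $\sigma_1(X_1,1)$ on $\R^{n+1}$. Among $8N$ signs, at least $2N$ are positive with probability at least $\frac34$. Also, $\PP(x\in K_{2N})\gr\frac34$ for $x\in D_N(\mu)$. Hence
$$D_N(\mu)\times\{1\}\subseteq D_{8N}(\tilde\mu).$$

Let $\lambda=(1+\eps)(2k-1)$. By Theorem~\ref{th:sym}, with the required probability every $x\in D_N(\mu)$ has a representation
$$(x,1)=\sum_{i\ls M}t_i\sigma_i(X_i,1),\qquad t_i\gr0,\quad\sum_it_i=\lambda.$$
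The last coordinate shows that the $t_i$ with $\sigma_i=1$ add up to $\frac{\lambda+1}2$ and the others to $\frac{\lambda-1}2$. Therefore $x\in K_M+\frac{\lambda-1}2(K_M-K_M)$, and $\frac{\lambda-1}2\ls k-1+\eps k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sections}]
Random signs do not change $E_N$, so we may assume that $\mu$ is symmetric. Let $\delta=\eps/6$ and choose $A\subseteq Q^\circ$ as in \eqref{eq:net}. By hypothesis, each $x\in A$ belongs to
$$(F\cap E_N)^\circ=F^\circ+\spn\{X_1,\ldots,X_N\}$$
with probability at least $\frac12$. When this happens, $(1-\delta)x\in\conv(RS_N\cup F^\circ)$ for all large $R$. Since $A$ is finite, there is a deterministic $R$ for which this last event has probability greater than $\frac25$ for every $x\in A$.

Apply Theorem~\ref{th:finite} to the distribution of $RX_1$, the set $(1-\delta)A$ and $B=F^\circ$, with $\delta$ in place of $\eps$. Since $k\ls N$, condition \eqref{eq:M} implies \eqref{eq:M2}. With the required probability,
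$$(1-\delta)^2Q^\circ\subseteq(1+\delta)(2k-1)\conv(RK_M\cup F^\circ)\subseteq(1+\delta)(2k-1)(F\cap E_M)^\circ.$$
Take polars and use $(1+\delta)/(1-\delta)^2\ls1+\eps$.
\end{proof}

\section{Optimality of the estimates}\label{sec:5}

Our examples live in a space of functions on a finite set, and the separating functionals are point evaluations.

Fix positive integers $k,r,d$, a prime $q>d$ and a set $\Sigma\subset\F_q$ with $|\Sigma|=d$. Put
$$V=\F_q^r,\qquad m=|\Sigma^r|=d^r,\qquad\delta=\frac{rd}{q-1}.$$
For $S\subseteq\Sigma^r$, let $p_S$ be the polynomial over $\F_q$, of degree less than $d$ in each of $r$ variables, that agrees on $\Sigma^r$ with the indicator function of $S$. If $t\in S\setminus S'$ and $v\in V$, then $z\mapsto(p_S-p_{S'})(t+zv)$ has degree at most $rd$ and does not vanish at $0$. Hence
\begin{equation}\label{eq:RM}
|\{z\in\F_q\setminus\{0\}:p_S(t+zv)=p_{S'}(t+zv)\}|\ls\delta(q-1).
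\end{equation}

Consider words $w$ of length $|w|\ls k$ over the alphabet $V\times\F_q$, and write $w(u,a)$ for $w$ followed by the letter $(u,a)$. A \emph{configuration} is a family $\Gamma=(\Gamma_w)_{|w|<k}$ of subsets of $\Sigma^r$. The empty word is \emph{active} for every $\Gamma$, and $w(u,a)$ is active for $\Gamma$ if $w$ is active and $a=p_{\Gamma_w}(u)$. The set $\mathcal A_i(\Gamma)$ of active words of length $i$ has exactly $q^{ri}$ elements.

Define real-valued functions of the configuration by
$$e_w(\Gamma)=\mathbf 1\{w\text{ is active for }\Gamma\},\qquad\chi_{w,t}(\Gamma)=\mathbf 1\{t\in\Gamma_w\},\qquad f_{w,t}=e_w\chi_{w,t},$$
where $t\in\Sigma^r$. Let $E$ be the real linear span of the functions
$$e_w\quad(|w|\ls k),\qquad f_{w,t}\quad(|w|<k),\qquad e_{w(u,a)}\chi_{w,t}\quad(|w|<k-1).$$
This list has at most $2q^{(r+1)k}+4mq^{(r+1)(k-1)}\ls4q^{(r+1)k}$ entries. To each configuration $\Gamma$ we associate the vector
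$$x_\Gamma=e_\varnothing+2\sum_{i=1}^kq^{-ri}\sum_{w\in\mathcal A_i(\Gamma)}e_w\in E.$$
Note that $x_\Gamma(\Gamma)=2k+1$.

\begin{lemma}\label{lem:G}
There is a set $G\subset E$ of at most $q^{(3r+q)k}$ functions, each bounded in absolute value by $1+2k\delta$, with the following property. For every configuration $\Gamma$ and every choice of points $t(w)\in\Gamma_w$, $|w|<k$,
\begin{equation}\label{eq:decomp}
x_\Gamma-2\sum_{i=0}^{k-1}q^{-ri}\sum_{w\in\mathcal A_i(\Gamma)}f_{w,t(w)}\in\conv G.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\Gamma$ and the points $t(w)$. Choose $u_1,v_1,\ldots,u_k,v_k$ independently and uniformly in $V$. Set $w_0=\varnothing$ and, for $1\ls i\ls k$,
$$p_i=p_{\Gamma_{w_{i-1}}},\qquad t_i=t(w_{i-1}),\qquad w_i=w_{i-1}(u_i,p_i(u_i)).$$
Then $w_i$ is uniform in $\mathcal A_i(\Gamma)$. Write $e_i=e_{w_i}$ and $\chi_i=\chi_{w_{i-1},t_i}$, and let
$$\bar e_i=\frac1{q-1}\sum_{z\in\F_q\setminus\{0\}}e_{w_{i-1}(t_i+zv_i,\;p_i(t_i+zv_i))}.$$
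At every configuration $\Gamma'$ we have
$$0\ls e_i\ls e_{i-1},\qquad0\ls\bar e_i\ls e_{i-1},\qquad(1-\chi_i)\bar e_i\ls\delta.$$
The last inequality follows from \eqref{eq:RM}, because $\chi_i(\Gamma')=0$ means that $t_i\in\Gamma_{w_{i-1}}\setminus\Gamma'_{w_{i-1}}$.

Define
$$\phi_i=\chi_i(e_i-e_{i-1})+(1-\chi_i)\bar e_i\quad(1\ls i<k),\qquad\phi_k=\bar e_k-\chi_ke_{k-1}.$$
These functions belong to $E$. They satisfy $e_i-e_{i-1}\ls\phi_i\ls\delta$ for $i<k$, and $-e_{k-1}\ls\phi_k\ls\delta$. The lower bounds add up to $-e_0=-1$. Therefore
$$g=e_\varnothing+2\sum_{i=1}^k\phi_i$$
takes values in $[-1,1+2k\delta]$.

Given $w_{i-1}$, each point $t_i+zv_i$ with $z\ne0$ is uniform in $V$, so $\bar e_i$ and $e_i$ have the same conditional expectation. Hence $\E\phi_i=\E(e_i-\chi_ie_{i-1})$ for every $i\ls k$. It follows that $\E g$ is the left-hand side of \eqref{eq:decomp}.

Let $G$ consist of all functions $g$ that arise in this way, for all $\Gamma$ and all choices of $t(w)$. Such a function is determined by listing, for each $i\ls k$, the points $u_i,v_i,t_i$ and the $q$ values of $p_i$ used above. This gives the bound on $|G|$.
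\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
We first choose the parameters. Let $b=\ln n$ and $p=\lceil8/\eta\rceil$. Assume that $n$ is large in terms of $\eta$ and that $k\ls b/((p+4)^2\ln b)$. Take $d=\lceil b^p\rceil$, a prime $q\in[b^{p+3},2b^{p+3}]$, and the largest integer $r$ with $4q^{(r+1)k}\ls n$. By maximality,
$$b\ls(r+3)k\ln q\ls(r+3)(p+4)k\ln b.$$
This gives $r\gr p$ and
$$\ln m\gr rp\ln b\gr\frac r{r+3}\cdot\frac p{p+4}\cdot\frac bk\gr\Big(1-\frac7p\Big)\frac bk.$$
We also have $\ln(32b)\ls b/(pk)$ and $rk\ln q\ls b$. Consequently,
\begin{equation}\label{eq:param}
\frac m{32b}\gr n^{(1-\eta)/k},\qquad m\gr b^{p^2},\qquad k^2\delta\ls\frac4b,\qquad\ln|G|\ls(q+3)b.
\end{equation}

Identify $E$ with a subspace of $\R^n$. Set $N=8(|G|+n)^2$ and $\rho=4b/m\ls1$. Then $n\ls N\ls\exp(b^{p+5})$. Define a random vector $Y$ as follows. For each of the at most $n$ pairs $(w,t)$ with $|w|<k$ and $t\in\Sigma^r$, with probability $2\rho/N$ we \emph{draw} $(w,t)$ and set $Y=f_{w,t}/\delta$. With the remaining probability, which is at least $\frac12$, we take $Y$ uniformly from $G$. Let $\mu$ be the distribution of $Y$ multiplied by an independent uniform sign.

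Call $\Gamma$ \emph{large} if $|\Gamma_w|\gr m/2$ for all $w$. We claim that
\begin{equation}\label{eq:inD}
(1+2k\delta)^{-1}x_\Gamma\in D_N(\mu)\qquad\text{for every large }\Gamma.
\end{equation}
The probability that some element of $G$ is missing from $X_1,\ldots,X_N$ is at most $|G|e^{-N/(4|G|)}\ls\frac14$. For each $w$, the probability that all the vectors $f_{w,t}/\delta$ with $t\in\Gamma_w$ are missing is at most $e^{-\rho m/2}=n^{-2}$. With probability at least $\frac12$, none of these events occurs. Then \eqref{eq:decomp} writes $x_\Gamma$ as a non-negative combination of sample points with total weight $1+2k\delta$. This proves \eqref{eq:inD}.

Now let $M\ls n^{(1-\eta)/k}N$, so that $M\ls N/(8\rho)$ by \eqref{eq:param}. Let $\Gamma_w$ be the set of $t\in\Sigma^r$ such that $(w,t)$ is not drawn in generating $X_1,\ldots,X_M$. For fixed $w$, the number of draws of the form $(w,\cdot)$ is binomial with mean at most $m/4$. By Chernoff's inequality it exceeds $m/2$ with probability at most $e^{-m/12}$. Hence $\Gamma$ is large with probability at least $1-ne^{-m/12}\gr1-1/n$.

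Evaluation at $\Gamma$ is a linear functional on $E$. It vanishes on $f_{w,t}$ whenever $(w,t)$ was drawn, so its absolute value on $S_M$ is at most $1+2k\delta$. Its value at $x_\Gamma$ is $2k+1$. If $\Gamma$ is large, \eqref{eq:inD} shows that $D_N(\mu)\subseteq\lambda S_M$ forces
$$\lambda\gr\frac{2k+1}{(1+2k\delta)^2}\gr2k+1-12k^2\delta\gr2k+1-\frac{48}b>2k+1-\eta.\qedhere$$
\end{proof}

The non-symmetric example is obtained by joining several copies of the example with $k=1$.

\begin{proof}[Proof of Theorem~\ref{th:nonsym}]
Let $r=\lceil\lambda\rceil$ and $d=\lfloor n/r\rfloor-1$. Apply Theorem~\ref{th:sharp} in dimension $d$, with $k=1$ and $\eta/2$ in place of $\eta$, to obtain $\mu_0$ and $N_0$. The set $D=D_{N_0}(\mu_0)$ is symmetric and non-empty.

Let $\iota_1,\ldots,\iota_r$ embed $\R^{d+1}$ into $r$ disjoint blocks of coordinates of $\R^n$. Set $X_i=\iota_{j_i}(Y_i,1)$, where the $Y_i$ have distribution $\mu_0$, the $j_i$ are uniform in $\{1,\ldots,r\}$, and all are independent. Let $\mu$ be the distribution of $X_1$, and let $N=16rN_0$. Among $N$ points, a given block receives at least $2N_0$ with probability at least $\frac34$. As in the proof of Theorem~\ref{th:general}, it follows that
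$$\iota_j(D\times\{1\})\subseteq D_N(\mu)\qquad\text{for every }j.$$

Let $M\ls n^{1-\eta}N$. For large $n$ we have $M\ls d^{1-\eta/2}N_0$. So, with probability at least $1-1/d\gr1-n^{-1/2}$, the polytope $S=\conv\{\pm Y_1,\ldots,\pm Y_M\}$ satisfies $D\not\subseteq2S$.

Suppose that $z+D_N(\mu)\subseteq\lambda K_M$, and write $(z_j,\tau_j)$ for the $j$-th block of $z$. Every block of a point of $\lambda K_M$ has the form $(\tau v,\tau)$ with $\tau\gr0$ and $v\in S$, and the last coordinates of its blocks add up to $\lambda$. Hence $\sum_j\tau_j=\lambda-1<r$, and some $\tau_j$ is less than $1$. For this $j$,
$$z_j+D\subseteq(1+\tau_j)S\subseteq2S.$$
By symmetry, $-z_j+D\subseteq2S$ as well. Averaging gives $D\subseteq2S$, an event of probability at most $n^{-1/2}$.
\end{proof}

\begin{remark}
Three questions remain open. We do not determine the optimal exponent when the dilation factor is exactly one of $3,5,7,\ldots$. We do not know whether the same exponents are optimal when $N$ is restricted to be polynomial in $n$. Finally, for $M=\lceil CN\ln N\rceil$ our results place the best dilation valid for all symmetric measures between $c\ln n/\ln\ln n$ and $C\ln n$.
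\end{remark}

\end{document}
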